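# How Many Leaves Can a Prediction Invariance Region Have?

Claude

*Autonomous unpublished manuscript*

## Abstract

Labeled biomedical records often contain covariates that unlabeled records lack. Ruan et al. (2026) give these covariates to a language model and use its output inside a *prediction invariance region*, where the extra input leaves the mean prediction unchanged. Their guarantee assumes that a decision tree recovers a fixed partition exactly. This raises two questions: (1) How complex can an unknown region be before the efficiency gain is lost? (2) When the gain exists, can it be computed?

We study bounded outcomes and predictions, with labels missing completely at random at a fixed rate. The region consists of leaves of an unknown axis-aligned tree with at most $K$ leaves. On each remaining leaf, the mean prediction shifts in one direction by at least $c$. Suppose the dimension $p$ is fixed, $K$ and $c\le1/4$ are known, and $c\sqrt n\to\infty$. We prove that the oracle who knows the region can be matched, uniformly over nondegenerate covariate distributions, if and only if $c\sqrt n$ has larger order than

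$$K\quad(p=1),\qquad K\log\log K\quad(p=2,3),\qquad K\log K\quad(p\ge4).$$

Above this threshold a polynomial-time procedure succeeds. Below it, there are examples in which the entire gain is lost. When $p$ grows polynomially and the target is a mean, the bipartite planted clique conjecture implies that one hidden box can deny the entire gain to polynomial-time procedures, although exhaustive search attains it.

## 1. Introduction

### 1.1. Motivation and our contributions

Semi-supervised inference estimates an association from labeled and unlabeled records together. The two groups are often collected under different protocols, so that labeled subjects have additional covariates $U$. The LASS framework of Ruan et al. (2026) asks a large language model (LLM) for two predictions, with and without $U$. It fits a tree to their difference and uses the richer prediction on leaves where the two agree on average. These leaves form the prediction invariance region (PIR). Their Theorem 4.4 gives this procedure the variance of an oracle that is told the region.

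Two issues remain open. **First**, their Assumption E.1 requires the fitted tree to equal a fixed finite partition with probability tending to one. It also requires a fixed gap on the non-invariant leaves. An LLM, however, may react to $U$ in many small subgroups whose locations must be learned. **Second**, the tree is fitted greedily to save computation, and it is unclear whether any fast procedure can be both valid and efficient.

We address these issues in three steps.

1. *Lower bounds for all estimators.* In Theorem 4.3, we hide the least favorable perturbation inside small non-invariant leaves. For $n$ subjects and gap $c$, once $c\sqrt n\to\infty$ has smaller order than the threshold in Table 1, no estimator improves in the local minimax sense on ignoring $U$ in these examples.

2. *A matching procedure in every fixed dimension.* In Section 3, we follow the tree fit with a screening step. Given $K$ and $c$, it matches the oracle above the threshold, with no density condition on the covariates (Theorem 4.2). For $c\le1/4$, this gives a necessary and sufficient condition (Corollary 4.4).

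3. *A computational barrier in high dimensions.* Theorem 4.6 treats mean estimation with $K\approx n^\gamma$ and $p\approx n^{1/2+\gamma}$, for any $0<\gamma\le1/3$. The oracle can be matched by exhaustive search. Under the bipartite planted clique conjecture, the same no-gain bound holds for every polynomial-time procedure.

| Dimension | Threshold for $c\sqrt n$ | Admissible $K$ when $c$ is constant |
|---|---|---|
| $p=1$ | $K$ | $o(\sqrt n)$ |
| $p=2,3$ | $K\log\log K$ | $o(\sqrt n/\log\log n)$ |
| fixed $p\ge4$ | $K\log K$ | $o(\sqrt n/\log n)$ |

*Table 1.* When the oracle can be matched uniformly over the model of Section 2.1.

### 1.2. Related literature

*Semi-supervised inference and selective borrowing.* LASS builds on Chakrabortty & Cai (2018) and Angelopoulos et al. (2023). Using the PIR amounts to borrowing possibly biased information. Limits on such borrowing are given by Armstrong & Kolesár (2021), Chen et al. (2025) and Meng & Li (2026). Chakraborty & Maity (2026) study adaptation over many sources, including separated ones. In these works the candidate sources or moments are listed in advance. Here they are the leaves of an unknown partition, and the question concerns the exact variance.

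*Trees and sparse inference.* Our fitting step is a standard empirical risk minimization argument under a margin condition (Massart & Nédélec, 2006). Xu et al. (2026) give recent risk bounds for optimal trees. This argument loses a logarithm in every dimension. We show that the loss is avoidable exactly when $p\le3$. A related $\sqrt n/\log p$ barrier occurs in sparse regression (Cai & Guo, 2017). Our lower bounds use the second-moment method (Ingster & Suslina, 2003), which Diakonikolas et al. (2019) combined with random aspect ratios for histogram testing.

*Geometry of boxes.* The thresholds in Table 1 are the worst-case sizes of $(1/K)$-nets for axis-parallel boxes (Haussler & Welzl, 1987; Aronov et al., 2010; Pach & Tardos, 2013). Those theorems concern hitting sets and do not imply ours, but we borrow two of their ideas. Splitting a box into anchored orthants follows Aronov et al. Encoding planar rectangles as points in four dimensions follows Pach & Tardos. Our computational reduction adapts the planted clique lifting of Brennan et al. (2018).

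## 2. Problem setup

### 2.1. Statistical setup and notation

We use the sampling model in the appendices of Ruan et al., writing $n$ for the total number of subjects. Each subject has structured covariates $X\in[0,1]^p$, an outcome $Y$, and two LLM predictions. The prediction $F=Y^*_{xz}$ uses $X$ and shared unstructured covariates $Z$. The prediction $G=Y^*_{xzu}$ also uses $U$. An independent indicator $S\sim\mathrm{Bernoulli}(\pi)$ records whether the subject is labeled. We observe $n$ independent copies of $(X,F,S,SY,SG)$.

Let $W$ consist of an intercept and a fixed, possibly empty, set of coordinates of $X$. Let $g$ be the identity or the logistic function. The target $\beta^*$ solves
$$\mathbb E[W\{Y-g(W^\top\beta)\}]=0.$$
Define
$$D=G-F,\qquad \delta(x)=\mathbb E[D\mid X=x],\qquad \mathcal A=\{x:\delta(x)=0\}.$$
This is the pointwise PIR of their Appendix F. We use it because equality of leaf averages alone need not remove the bias from a covariate-weighted equation.

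**Definition 2.1.** The model $\mathcal P(K,c)$ contains the laws with the following properties.

1. There is a binary tree with axis-aligned splits and at most $K$ leaves such that, on each leaf, $\delta=0$ throughout, $\delta\ge c$ throughout, or $\delta\le-c$ throughout.
2. We have $Y,F,G\in[0,1]$, $\|\beta^*\|\le C_0$ and $\lambda_{\min}(\mathbb E WW^\top)\ge1/C_0$.

Here $C_0$ is a fixed constant. For the lower bounds it is taken large enough that the reference laws below satisfy these inequalities strictly.

LASS uses fitted means $\hat m,\hat m^*$ and calibration weights $\hat\omega_0=\hat\omega^*_{xz}$, $\hat\omega_1=\hat\omega^*_{xzu}$, all functions of $X$. Given a decision $a\in\{0,1\}$ on whether to use $G$, its pseudo-label is
$$\widetilde Y(a)=\frac S\pi Y+\Big(1-\frac S\pi\Big)\{\hat m+\hat\omega_a(F-\hat m^*)\}-a\,\frac{1-\pi}{\pi}\,S\hat\omega_1D.\tag{1}$$
The estimator solves
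$$\sum_{i=1}^nW_i\{\widetilde Y_i(a_i)-g(W_i^\top\beta)\}=0,\tag{2}$$
and is set to zero if there is no unique root. The **oracle** $\hat\beta^{\rm or}$ uses $a_i^*=\mathbf 1\{X_i\in\mathcal A\}$. Setting every $a_i=0$ gives the matched-covariate estimator, which ignores $U$.

### 2.2. A concrete example: A decisive test given only to labeled subjects

Suppose a shared speech sample is uninformative, while an additional cognitive test settles the diagnosis. Formally, let $Z$ and $U$ be independent fair bits, independent of $X$, and let $F=Z$ and $Y=G=U$. Invariance holds everywhere, and the oracle has $\pi$ times the variance of the matched-covariate estimator.

The following heuristic shows why this gain may be unavailable. A leaf with $m$ subjects and shift $c$ is hard to detect when $mc^2\lesssim\Lambda$, where $\Lambda$ is the price of searching for it. Together, $K$ such leaves move the target by about $K\Lambda/(cn)$. This is a full standard error when $c\sqrt n\approx K\Lambda$. Our results determine $\Lambda$.

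## 3. Method

Put $T=c\sqrt n$ and
$$\Lambda_p(x)=\begin{cases}1,&p=1,\\ \log\log(x+16),&p=2,3,\\ \log(x+16),&p\ge4,\end{cases}\qquad \rho=\frac{K\Lambda_p(K)}{T}.$$

The two possible selection errors have different costs. Discarding $G$ for $o(n)$ invariant subjects is harmless. Keeping it for non-invariant subjects is safe if their absolute shifts sum to $o(\sqrt n)$. Algorithm 1 exploits this asymmetry. It fits a tree and then screens the remaining subjects at a low threshold, accepting many false alarms.

We replace each coordinate by its sample rank, breaking ties by index. A *box* is a set of subjects whose ranks lie in a product of intervals. A *tree set* is a union of leaves of a tree on the ranks with at most $K$ leaves. Subjects are assigned independently and uniformly to three folds. Each fold serves once as the evaluation fold, with the other two as the fitting and screening folds.

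**Algorithm 1.** FIT AND SCREEN

1. **Fit.** Let $D_i^{(1)}=3\cdot\mathbf 1\{i\in\text{fitting fold}\}S_iD_i/\pi$. For each sign, find a tree set $\hat B_\pm$ maximizing $\sum_{i\in E}(\pm D^{(1)}_i-c/2)$ over tree sets $E$. Flag $\hat B=\hat B_+\cup\hat B_-$. If $p\ge4$, go to Step 5.
2. **Form containers.** Let $V$ contain the unflagged subjects outside the fitting fold. If $p=1$, the only container is $V$. If $p=2,3$, use the subsets of $V$ given by Lemma A.2 with $s=\lceil c^{-2}\log T\rceil$.
3. **Remove hubs.** If $p=2,3$, flag every subject lying in more than $\log^4T$ containers, and delete these subjects from all containers.
4. **Screen.** Let $D_i^{(2)}=2\cdot\mathbf 1\{i\in\text{screening fold}\}S_iD_i/\pi$ and $\lambda=\{T\Lambda_p(T)/K\}^{1/2}$. Flag every intersection $E$ of a box with a container for which
$$\Big|\sum_{i\in E}D_i^{(2)}\Big|\ge\frac{c|E|}2+\frac\lambda c.$$
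5. **Decide.** In the evaluation fold, set $a_i=0$ for flagged subjects and $a_i=1$ for the others.

Let $\hat\beta$ solve (2) with these decisions.

## 4. Theoretical investigation

Theorem 4.2 gives the guarantee for Algorithm 1, and Theorem 4.3 gives the matching lower bounds. Theorem 4.6 concerns computation. All proofs are in the appendices.

**Assumption 4.1. (Regularity conditions)**

1. **Asymptotic regime.** The labeling probability $\pi\in(0,1)$ is fixed and known. The quantities $K$ and $c\in(0,1]$ are known and may depend on $n$, with $T=c\sqrt n\to\infty$.
2. **Nuisance fits.** The functions $\hat m,\hat m^*,\hat\omega_0,\hat\omega_1$ used in each fold depend only on the other folds and are bounded by a fixed constant. The oracle uses the same fits.

**Theorem 4.2** (Oracle equivalence). *Under Assumption 4.1, let $p$ be fixed and $\rho\to0$. Then, uniformly over $\mathcal P(K,c)$,*
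$$\sqrt n(\hat\beta-\hat\beta^{\rm or})\xrightarrow{p}0,$$
*and the sandwich estimates of the two asymptotic variances differ by $o_p(1)$. Algorithm 1 runs in time polynomial in $n$.*

Thus $\hat\beta$ inherits the limiting distribution and Wald coverage of the oracle wherever the oracle has them. The fitted partition need not stabilize.

For the lower bounds, fix a coordinate $j$ of $\beta^*$. A **reference law** is any law $\nu$ of $(Y,F,G)$ on $\{0,1\}^3$ satisfying
$$\bar y=\mathbb EY\in(0,1),\qquad \mathbb EF=\mathbb EG\in(0,1),\qquad d=\nu(F\ne G)>0.$$
Take $X$ uniform and independent of $(Y,F,G)$. Set $A=g'(g^{-1}(\bar y))\mathbb E WW^\top$ and $\phi(X)=(A^{-1}W)_j$. The variances in Theorems 4.2 and 4.4 of Ruan et al. then reduce to
$$v_{xz}=\frac{\operatorname{Var}Y}{\pi}\{1-(1-\pi)\operatorname{Corr}^2(Y,F)\}\,\mathbb E\phi^2$$
and $v_{xzu}$, which is the same expression with $G$ in place of $F$.

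For covariate laws $\mu_n$ converging weakly to the uniform law, put $P_n^0=\mu_n\otimes\nu$ and
$$\mathcal N_n=\big\{P\in\mathcal P(K,c):\ P_X=\mu_n,\ \ P(X\notin\mathcal A)\le T^{-1/2},\ \ \mathrm{TV}(P,P_n^0)\le n^{-1/3}\big\}.$$
Fix the nuisance functions at their values under $\nu$. The summands of (2) at $\beta^*$ are then independent, bounded and centered, for both the oracle and the matched-covariate estimator. By the central limit theorem, these estimators are asymptotically normal uniformly on $\mathcal N_n$, with variances $v_{xzu}$ and $v_{xz}$ respectively.

**Theorem 4.3** (Loss of the gain). *Under Assumption 4.1, fix $p$ and a reference law $\nu$, and let $c\le d/2$. In each case below, one can choose $\mu_n$ converging weakly to the uniform law, and equal to it if $p\le3$, so that the conclusion holds.*

*(a) If $\rho\to\infty$, then for every estimator $\tilde\beta_j$ and every $z>0$,*
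$$\limsup_{n\to\infty}\ \inf_{P\in\mathcal N_n}P\big(\sqrt n\,|\tilde\beta_j-\beta_j^*|\le z\sqrt{v_{xz}}\big)\le2\Phi(z)-1.\tag{3}$$
*Moreover, suppose an interval has asymptotic coverage at least $1-\alpha$ uniformly on $\mathcal N_n$, and has half-width at most $\{\ell+o_p(1)\}/\sqrt n$ under $P_n^0$ for a constant $\ell$. Then $\ell\ge z_{1-\alpha/2}\sqrt{v_{xz}}$.*

*(b) If $\rho\not\to0$ and $v_{xzu}<v_{xz}$, then no estimator satisfies $\sqrt n(\tilde\beta_j-\beta_j^*)\xrightarrow{d}N(0,v_{xzu})$ uniformly on $\mathcal N_n$.*

The width bound in part (a) applies at $P_n^0$, where the entire covariate space is invariant. The mere possibility of small non-invariant leaves removes the gain.

**Corollary 4.4** (Sharp threshold). *Under Assumption 4.1, let $p$ be fixed and $c\le1/4$. The following are equivalent.*

1. *For every admissible choice of nuisance fits, some estimator equals $\hat\beta^{\rm or}+o_p(n^{-1/2})$ uniformly over $\mathcal P(K,c)$.*
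2. *$K\Lambda_p(K)=o(c\sqrt n)$.*

Consistent recovery of the region is much easier. For constant $c$, inequality (6) below shows that Step 1 misclassifies an expected fraction $O(K\log n/n)$ of the subjects. Throughout the range $\sqrt n\ll K\ll n/\log n$, the region can therefore be recovered consistently while Theorem 4.3(a) rules out any gain in its examples.

We next let the dimension grow. We use the following standard conjecture, with unit-cost real arithmetic and uniform sampling.

**Assumption 4.5. (Bipartite planted clique)** Let $M\to\infty$ and $k\le M^{1/2-\eta}$ for some fixed $\eta>0$. Consider an $M\times M$ matrix of independent fair bits. Setting a uniformly random $k\times k$ submatrix to one changes the acceptance probability of any sequence of randomized polynomial-time tests by $o(1)$.

**Theorem 4.6** (Computational barrier). *Under Assumption 4.1, let $W=1$ and let $g$ be the identity. Fix $0<\gamma\le1/3$, and take $c=1/2$, $K=\lceil n^\gamma\rceil$ and $p=\lceil n^{1/2+\gamma}\rceil$.*

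*(a) With exhaustive search in Step 1, $\sqrt n(\hat\beta-\hat\beta^{\rm or})\xrightarrow{p}0$ uniformly over $\mathcal P(K,c)$.*

*(b) Fix a reference law $\nu$ and let $P_n^0=\mathrm{Unif}[0,1]^p\otimes\nu$. Redefine $\mathcal N_n$ as the laws in $\mathcal P(K,c)$ that are within total variation $n^{-1/3}$ of $P_n^0$ and whose non-invariant set is empty or a single box. Under Assumption 4.5, both conclusions of Theorem 4.3(a) hold for all polynomial-time estimators and intervals.*

## 5. Discussion

In fixed dimension, the fixed partition and fixed gap of Ruan et al. can be relaxed exactly as far as Table 1 indicates. The thresholds are worst-case over covariate distributions. For $p\ge4$, our hard covariate law is discrete in four coordinates and varies with $n$, and we do not determine the threshold for uniform covariates. The procedure needs $K$ and $c$, and the degree of its polynomial running time grows with $p$. Our results are asymptotic, and we report no experiments.

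# A. Proof of Theorem 4.2

Throughout the appendices, $n$ is sufficiently large and $C$ depends only on the fixed quantities of the model. Put
$$\bar\rho=K\Lambda_p(T)/T.$$
If $\sqrt T\le K\le T^2$, then $\rho\asymp\bar\rho$. If $K<\sqrt T$, both are $O(\log T/\sqrt T)$. If $K>T^2$, both are at least $T$. Hence $\rho\to0$ if and only if $\bar\rho\to0$, and likewise for divergence to infinity.

Write $\delta_i=\delta(X_i)$, $b=4/\pi$ and $e(E)=\sum_{i\in E}e_i$. In this appendix $\bar\rho\to0$, so
$$K\le T,\qquad \lambda/\Lambda_p(T)\to\infty,\qquad K\lambda/T\to0.\tag{4}$$

## A.1. Two lemmas on boxes

**Lemma A.1.** *Let $\Gamma\subset\mathbb R^p$ be finite, with distinct values in each coordinate. Let $(e_i)_{i\in\Gamma}$ be independent and centered, with $|e_i|\le b$. Fix $B\subset\Gamma$ and put*
$$\Xi=\sup_E\Big\{|e(E)-e(B)|-\frac c4|E\triangle B|\Big\},$$
*where $E\subset\Gamma$ ranges over unions of at most $k$ disjoint boxes. For every $x\ge0$, with probability at least $1-2e^{-x}$,*
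$$\Xi\le\frac{Ck}{c}\{\log(2+c^2|\Gamma|)+x\}.$$

*Proof.* Let $s=\lceil c^{-2}\rceil$. Along each axis, cut $\Gamma$ into $m\le1+c^2|\Gamma|$ consecutive slabs of at most $s$ points. Trim each box of $E$ to slab boundaries, one coordinate at a time, and call the union of the trimmed boxes $E^*$. There are at most $(m+1)^{2pk}$ possible sets $E^*$. The remainder $E\setminus E^*$ is a disjoint union of at most $2pk$ boxes, each inside one slab.

Set $\tau=c/(2b^2)$. For each fixed $E^*$, Hoeffding's lemma gives
$$\mathbb E\exp\Big[\tau\Big\{\pm\big(e(E^*)-e(B)\big)-\frac c4|E^*\triangle B|\Big\}\Big]\le1.\tag{5}$$
By a union bound, with probability at least $1-e^{-x}$, all $E^*$ satisfy
$$|e(E^*)-e(B)|\le\frac c4|E^*\triangle B|+\frac{\log2+2pk\log(m+1)+x}{\tau}.$$

Within one slab, let $\Psi$ be the largest value of $|e(R)|$ over boxes $R$. For a class of VC dimension $v$ on $s$ points, the expected largest absolute Rademacher sum is at most an absolute constant times $\sqrt{vs}$ (Devroye & Lugosi, 2001, Chapters 3–4). Boxes have VC dimension $2p$, so symmetrization and contraction give $\mathbb E\Psi\le C\sqrt s$. The bounded differences inequality gives $\mathbb P(\Psi>\mathbb E\Psi+b\sqrt{2sy})\le e^{-y}$.

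Take $y=x+\log(pm)$. With probability at least $1-e^{-x}$, every slab has $\Psi\le C(1+y)/c$, and so $|e(E\setminus E^*)|\le Ck(1+y)/c$ for all $E$. Finally, $|E^*\triangle B|\le|E\triangle B|+2pks$. Adding these bounds proves the lemma. $\square$

We use the following shallow cutting theorem (Afshani, 2008; Afshani & Tsakalidis, 2018). Take $m$ points in $\mathbb R^3$ with distinct coordinates, and let $1\le s\le m$. One can construct in polynomial time $O(m/s)$ lower orthants, each containing $O(s)$ of the points, such that every lower orthant containing at most $s$ of the points lies in one of them. The constants are absolute, and corners may lie at infinity.

**Lemma A.2** (Containers). *Let $p\in\{2,3\}$ and $1\le s\le n$. Let $V\subset\mathbb R^p$ have at most $n$ points, with distinct coordinates. One can construct in polynomial time a family of containers $\Gamma\subset V$ with*
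$$|\Gamma|\le Cs,\qquad\sum_\Gamma|\Gamma|\le Cn\log^3(2n/s),$$
*such that every box of $V$ with at most $s$ points is a disjoint union of at most 14 boxes, each inside a container.*

*Proof.* If $p=2$, repeat a coordinate. Cut $V$ along each axis into consecutive slabs of at most $s$ points. Pad with empty slabs so that each axis has $2^L\le2\lceil n/s\rceil$ of them. Every slab is a container.

Now take each product $Q$ of three dyadic intervals of slab indices. If $|V\cap Q|\le s$, make $V\cap Q$ a container. Otherwise, apply the shallow cutting theorem to $V\cap Q$ in all eight orientations, and make the resulting subsets containers. In both cases their total size is $O(|V\cap Q|)$. Each point lies in $(L+1)^3$ products, which gives the size bounds.

Trimming a box to slab boundaries removes at most six boxes, each inside a slab. Any interval of slab indices splits into at most two intervals, each an initial or final segment of a dyadic interval. To see this, cut it at the midpoint of the smallest dyadic interval containing it. The trimmed box thus splits into at most eight boxes, each the intersection of some $Q$ with an orthant. Each has at most $s$ points and therefore lies in a container. $\square$

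## A.2. The fitting step

Condition on the covariates. The variables $e_i=D_i^{(1)}-\delta_i$ are independent, centered and bounded by $b$. The set $B_+=\{i:\delta_i\ge c\}$ is a tree set. By optimality of $\hat B_+$,
$$\sum_{i\in\hat B_+\triangle B_+}|\delta_i-c/2|\le e(\hat B_+)-e(B_+)\le\frac c4|\hat B_+\triangle B_+|+\Xi,$$
where $\Xi$ is taken over all $n$ subjects with $k=K$ and $B=B_+$.

Every subject satisfies $|\delta_i-c/2|\ge\max(c,|\delta_i|)/2$. Hence $\sum_{\hat B_+\triangle B_+}\max(c,|\delta_i|)\le4\Xi$. The same argument applies to $\hat B_-$. Since $c^2n=T^2$, integrating the tail in Lemma A.1 gives
$$\mathbb E\sum_{i\notin\hat B}|\delta_i|\le\frac{CK\log T}{c},\qquad \mathbb E\,\#\{i\in\hat B:\delta_i=0\}\le\frac{CK\log T}{c^2}.\tag{6}$$
These bounds hold for every $K$. By (4), $K\log T/c^2=nK\log T/T^2=o(n)$.

We will show that each run of Algorithm 1 satisfies
$$\mathbb E\sum_i a_i|\delta_i|=o(\sqrt n),\qquad\mathbb E\,\#\{i:a_i=0,\ \delta_i=0\}=o(n),\tag{7}$$
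where $i$ ranges over the evaluation fold. For $p\ge4$, this already follows from (6), because $K\log T/c=O(\bar\rho\sqrt n)$.

## A.3. The screening step

Let $p\le3$. Condition on the covariates and on the membership and data of the fitting fold. Then $V$ and the containers are fixed. The variables $e_i=D_i^{(2)}-\delta_i$, $i\in V$, are independent, centered and bounded by $b$.

**Missed shifts.** For $p=1$, call the intersection of $V$ with a non-invariant leaf a *piece*. For $p=2,3$, cut each such intersection along the first axis into as few boxes of at most $s$ points as possible. Split these by Lemma A.2 and delete the hubs to obtain the pieces. Their number is at most
$$14\Big(K+\frac1{cs}\sum_{i\in V}|\delta_i|\Big),$$
which has expectation at most $CK$ by (6). In both cases, Step 4 tests every piece.

On a piece $E$, all $\delta_i$ have the same sign, and $u=\sum_E|\delta_i|\ge c|E|$. If $u\ge4\lambda/c$, the threshold in Step 4 is at most $3u/4$. Failing to flag $E$ then requires $|e(E)|\ge u/4$. By Chebyshev's inequality, this has probability at most
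$$16b^2|E|/u^2\le16b^2/(cu).$$
So, whatever the value of $u$, the expected unflagged shift in $E$ is at most $(4\lambda+16b^2)/c$. Summing over pieces gives $CK\lambda/c=o(\sqrt n)$ by (4). This proves the first part of (7).

**False flags when $p=1$.** A flagged interval $I$ satisfies
$$\sum_I|\delta_i|\ge c|I|/4\qquad\text{or}\qquad|e(I)|\ge c|I|/4+\lambda/c.$$
The union of the intervals of the first kind has a subcover that uses each point at most twice. Its size is therefore at most $8\sum_V|\delta_i|/c$, which has expectation $o(n)$ by (6).

Suppose a fixed subject $i$ lies in an interval of the second kind. Split the interval just after $i$. One part $I'$ satisfies $|e(I')|\ge c|I'|/4+\lambda/(2c)$. As $I'$ grows from the split point in either direction, $\exp[\tau\{\pm e(I')-c|I'|/4\}]$ is a supermartingale, by the calculation in (5). Ville's maximal inequality bounds the probability of this event by $4e^{-\lambda/(4b^2)}=o(1)$.

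**False flags when $p=2,3$.** The containers have total size at most $Cn\log^3T$. Hence there are at most $Cn/\log T=o(n)$ hubs.

After the hubs are deleted, call a container *heavy* if $\sum_\Gamma|\delta_i|>1/c$. There are at most $c\log^4T\sum_V|\delta_i|$ heavy containers. By (6) and (4), their expected total size is at most
$$CsK\log^5T\le CnK\log^6T/T^2=o(n).$$

A flag in any other container requires $|e(E)|\ge c|E|/2+(\lambda-1)/c$ for some box $E$. Apply Lemma A.1 with $k=1$ and $B=\varnothing$, noting that $c^2|\Gamma|\le C\log T$. The probability of such a flag is at most $Ce^{-\lambda/C}\log T$. These containers therefore contribute at most $Cne^{-\lambda/C}\log^4T$ flagged subjects in expectation. This is $o(n)$ because $\lambda/\log\log T\to\infty$. Together with (6), this proves (7).

## A.4. From selection errors to inference

We have $\#\{i:a_i=1,\delta_i\ne0\}\le\sum a_i|\delta_i|/c$ and $\sqrt n/c=n/T$. Thus (7) also gives $\mathbb E\,\#\{i:a_i\ne a_i^*\}=o(n)$.

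Fix an evaluation fold. Condition on all covariates, all fold assignments and the data in the other folds. The decisions and nuisance fits are then fixed. The vectors
$$(a_i-a_i^*)W_i\{\widetilde Y_i(1)-\widetilde Y_i(0)\}$$
are independent and bounded. By (1), their means are $-(1-\pi)a_iW_i\hat\omega_1(X_i)\delta_i$. The expected norm of their sum is therefore at most
$$C\,\mathbb E\sum_ia_i|\delta_i|+C\big(\mathbb E\,\#\{i:a_i\ne a_i^*\}\big)^{1/2}=o(\sqrt n).$$
Adding the three folds shows that the two versions of (2) differ by $o_p(\sqrt n)$.

Under the same conditioning, $\widetilde Y_i(a_i^*)$ has mean $\mathbb E[Y\mid X_i]$. So the left side of (2) at $\beta^*$ is $O_p(\sqrt n)$ for both versions. The map $\beta\mapsto n^{-1}\sum W_ig(W_i^\top\beta)$ is the gradient of a convex function. With probability tending to one, the Hessian of this function is bounded below by a fixed positive multiple of the identity on the unit ball around $\beta^*$. Both equations therefore have unique roots within $O_p(n^{-1/2})$ of $\beta^*$, and these roots differ by $o_p(n^{-1/2})$.

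The pseudo-labels are bounded and differ for $o_p(n)$ subjects, so the sandwich estimates differ by $o_p(1)$. All of these bounds are uniform over $\mathcal P(K,c)$.

Finally, there are $O(n^{2p})$ rank boxes. Step 1 is solved by dynamic programming over a box and a leaf budget, maximizing over the first split and the division of the budget. Step 4 enumerates boxes and containers. The running time is thus polynomial. $\square$

# B. Proofs of Theorem 4.3 and Corollary 4.4

## B.1. Random boxes with small overlaps

Let $\psi(x)=e^x-1-x$. For $x\ge0$ and $0\le t\le1$, we have $\psi(tx)\le t^2\psi(x)$ and $\psi(x)\le x^2e^x/2$.

**Lemma B.1.** *Let $L$ be a large integer, $\epsilon=2^{-L}$ and $\Lambda=\Lambda_p(1/\epsilon)$. There are a law $\mu$ on $[0,1)^p$, uniform if $p\le3$, and a random box $R$ with the following properties.*

1. *$\mu(R)=\epsilon$, and $\mathbb P(x\in R)=\epsilon$ for $\mu$-almost every $x$.*
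2. *If $R'$ is an independent copy of $R$ and $J=\mu(R\cap R')/\epsilon$, then*
$$\mathbb E\psi(sJ)\le C\epsilon s^2/\Lambda\qquad(0\le s\le\Lambda/2).\tag{8}$$

*Proof.* **Case $p=1$.** Choose one of the $2^L$ dyadic intervals of length $\epsilon$ uniformly. Then $\mathbb E\psi(sJ)=\epsilon\psi(s)\le\epsilon s^2$.

**Case $p=2,3$.** We use only the first two coordinates. Say that a dyadic rectangle has *shape* $i\in\{0,\dots,L\}$ if its sides are $2^{-i}$ and $2^{-(L-i)}$. Choose $R$ uniformly among these $(L+1)2^L$ rectangles. The rectangles of each shape tile the square, which gives property 1.

The shapes of $R$ and $R'$ differ by $m$ with probability at most $2/(L+1)$. In that case the rectangles meet with probability $\epsilon2^m$, and then $J=2^{-m}$. Therefore
$$\mathbb E\psi(sJ)\le\frac{2\epsilon}{L+1}\sum_{m\ge0}2^m\psi(s2^{-m})\le\frac{2\epsilon s^2e^s}{L+1}.$$
Since $\Lambda\le\log L$, we have $e^s\le\sqrt L$, and (8) follows.

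**Case $p\ge4$.** We exchange the roles of points and rectangles. Encode each rectangle $[u_1,v_1)\times[u_2,v_2)$ of the preceding family as the point $(u_1,v_1,u_2,v_2)/2$. Let $\mu$ be uniform on these points, with any further coordinates independent and uniform. For $z$ uniform on $[0,1)^2$, take
$$R=\{x:2x_1\le z_1<2x_2,\ \ 2x_3\le z_2<2x_4\}.$$
This box contains exactly the codes of the $L+1$ rectangles containing $z$. Property 1 follows.

Now $(L+1)J$ counts the rectangles containing both $z$ and $z'$. Suppose there are at least $m\ge1$ of them, and let $i$ be their smallest shape. Then $z$ and $z'$ share $i+m-1$ leading binary digits in the first coordinate and $L-i$ in the second. Summing over $i$, this event has probability at most $(L+1)\epsilon2^{1-m}$. Since $\Lambda\le L+1$ and $e^{1/2}<2$,
$$\mathbb E\psi(sJ)\le\frac{\epsilon s^2}{L+1}\sum_{m\ge1}m^22^{-m}e^{m/2}\le\frac{C\epsilon s^2}{\Lambda}.\qquad\square$$

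## B.2. The least favorable perturbation

Choose numbers $H$ and $r$, with $H$ bounded away from zero, such that
$$r\le\min(\bar\rho,\log T),\qquad H\le a_0r.$$
Here $a_0\le1$ is a small constant fixed in Section B.3. Take $\epsilon=2^{-L}\in[H/T,2H/T)$, so that $\Lambda=\Lambda_p(1/\epsilon)\sim\Lambda_p(T)$. Divide the unit cube into
$$k=\Big\lfloor\Big\{\frac{rT}{(2p+1)\Lambda_p(T)}\Big\}^{1/p}\Big\rfloor^p$$
congruent cubes. Then $k\to\infty$, and
$$(2p+1)k\le K,\qquad T^2\epsilon/k\le C\Lambda H/r.\tag{9}$$

In each cube $I$, place a rescaled copy $\mu_I$ of the law in Lemma B.1. Let $\mu_n=k^{-1}\sum_I\mu_I$. This law converges weakly to the uniform law, and equals it when $p\le3$. On each cube, let $\phi_n$ equal the value of $\phi$ at the center.

Write $v=v_{xz}$ and $f(F)=\mathbb E_\nu[Y\mid F]$, and set
$$\zeta=f(F)-\bar y+\frac{Y-f(F)}{\pi},\qquad\bar\zeta=f(F)-\bar y+\frac{S\{Y-f(F)\}}{\pi}.$$
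Both are centered. Since $F$ is binary, $\operatorname{Var}f(F)=\operatorname{Var}(Y)\operatorname{Corr}^2(Y,F)$. Hence
$$\mathbb E_\nu[Y\zeta]=\mathbb E\bar\zeta^2=\operatorname{Var}f(F)+\frac{\mathbb E\{Y-f(F)\}^2}{\pi}=\frac{v}{\mathbb E\phi^2}.\tag{10}$$

For fixed $h$, let $Q_h$ have density $q=1+h\phi_n(X)\zeta/\sqrt n$ with respect to $P_n^0$. The likelihood ratio of one observed record is exactly $1+h\phi_n(X)\bar\zeta/\sqrt n$. By Taylor expansion and the central limit theorem, the sample likelihood ratio $\mathcal L_h$ satisfies, under $P_n^0$,
$$\log\mathcal L_h=h\xi_n-h^2v/2+o_p(1),\qquad \xi_n\xrightarrow{d}N(0,v).\tag{11}$$
Also $\mathbb E\mathcal L_h^2\le e^{Ch^2}$. So these ratios are uniformly integrable, and the sample law under $Q_h$ is contiguous to that under $P^0_n$.

## B.3. Hiding the perturbation in a tree

Under $Q_h$, the mean shift is $t(x)=h\phi_n(x)\mathbb E_\nu[\zeta D]/\sqrt n$, which is generally too small to satisfy the gap condition. Put $\theta(x)=|t(x)|/c$. This function is constant on each cube and satisfies $\theta\le C_1|h|/T$ for a constant $C_1\ge1$. Assume $C_1|h|\le H$, so that $\theta\le\epsilon$.

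Independently in each cube, draw a rescaled copy of $R$ and retain it with probability $\theta/\epsilon$. Let $B$ be the union of the retained boxes, so that $\mathbb E\mathbf 1_B(x)=\theta(x)$ for $\mu_n$-almost every $x$. Define
$$\frac{dP_B}{dP_n^0}=q+\operatorname{sgn}(t)\,c\,(\mathbf 1_B-\theta)\frac Dd.$$
This density is nonnegative because $c\le d/2$ and $q\ge1/2$. Since $\mathbb E_\nu D=0$ and $\mathbb E_\nu D^2=d$, the law $P_B$ has covariate marginal $\mu_n$ and
$$\delta=c\,\operatorname{sgn}(t)\mathbf 1_B.$$

A tree can form the $k$ cubes and then isolate each box with $2p$ further splits. By (9), it has at most $K$ leaves. Moreover, $\mu_n(B)\le\epsilon\le T^{-1/2}$ and $\mathrm{TV}(P_B,P_n^0)\le C(|h|+H)/\sqrt n\le n^{-1/3}$. Thus every $P_B$ belongs to $\mathcal N_n$.

Let $\overline P_h=\mathbb E_BP_B^{\otimes n}$, and let $\beta^0=(g^{-1}(\bar y),0,\dots,0)$ be the target under $P_n^0$.

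**Lemma B.2.** *There is a constant $C_2$, not depending on $h$, $H$ or $r$, such that for all large $n$,*
$$\chi^2(\overline P_h\,\|\,Q_h^{\otimes n})\le\exp(C_2h^2H/r)-1.\tag{12}$$
*Also, $\sqrt n\{\beta_j^*(P_B)-\beta_j^0\}\to hv$ in probability over $B$.*

*Proof.* We prove (12) for complete records, since masking labels can only decrease the divergence. For independent copies $B,B'$,
$$1+\chi^2=\mathbb E\Big(1+\frac1n\sum_I\Delta_I\Big)^n\le\prod_I\mathbb Ee^{\Delta_I},$$
where
$$\Delta_I=\frac{s_I}{\epsilon}\int(\mathbf 1_B-\theta)(\mathbf 1_{B'}-\theta)\,d\mu_I,\qquad s_I=\frac{T^2\epsilon}{k}\,\frac{\mathbb E_\nu[D^2/q]}{d^2}.$$
The inequality uses independence across cubes. It also uses that the base of the power is nonnegative, being an inner product of likelihood ratios. By (9), $s_I\le C\Lambda H/r$. Choose $a_0$ so that this bound is at most $\Lambda/4$.

Fix a cube, and let $\eta,\eta'$ be its two retention indicators. Expanding the integral gives
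$$\Delta_I=s_I\eta\eta'J+y,\qquad y=-s_I\theta(\eta+\eta')+s_I\theta^2/\epsilon.$$
Here $|y|\le2s_I\theta=o(1)$ and $\mathbb E\Delta_I=0$. By convexity of $\psi$, inequality (8) and $\epsilon\Lambda\le1$,
$$\mathbb Ee^{\Delta_I}-1=\mathbb E\psi(\Delta_I)\le\frac{\theta^2}{2\epsilon^2}\mathbb E\psi(2s_IJ)+\frac12\mathbb E\psi(2y)\le\frac{Cs_I^2\theta^2}{\epsilon\Lambda}.$$
We have $s_I/\Lambda\le CH/r$, $s_I/\epsilon\le CT^2/k$ and $\theta^2\le Ch^2/T^2$. So the last expression is at most $C_2h^2H/(rk)$. Multiplying over the $k$ cubes proves (12).

For the target, $\mathbb E_{P_B}[WY]-\mathbb E_{Q_h}[WY]$ is a sum over cubes of independent centered vectors. Each has norm at most $Cc(\epsilon\eta+\theta)/k$, and hence second moment at most $Cc^2\epsilon\theta/k^2$. Consequently,
$$n\,\mathbb E_B\big\|\mathbb E_{P_B}[WY]-\mathbb E_{Q_h}[WY]\big\|^2\le\frac{CT^2\epsilon}{k}\max\theta\le\frac{C\Lambda|h|}{T}\to0.$$
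By (10),
$$\sqrt n\big(\mathbb E_{Q_h}[WY]-\mathbb E_{P_n^0}[WY]\big)\to hv\,\mathbb E[W\phi]/\mathbb E\phi^2.$$
The maps $\beta\mapsto\mathbb E_{\mu_n}[Wg(W^\top\beta)]$ have bounded second derivatives, and their derivatives at $\beta^0$ converge to $A$. Inverting these maps and using $(A^{-1}\mathbb E[W\phi])_j=\mathbb E\phi^2$ proves the claim. $\square$

## B.4. Completing the proofs

*Proof of Theorem 4.3(a).* Take $r=\min(\bar\rho,\log T)$ and $H=\sqrt r$. Then $H\to\infty$ and $H/r\to0$. The same sequence $\mu_n$ therefore serves every fixed $h$, and (12) gives $\mathrm{TV}(\overline P_h,Q_h^{\otimes n})\to0$.

Fix $z'>z$ and an integer $M$. For $1\le m\le M$, let $h_m=2z'm/\sqrt v$. The events
$$E_m=\big\{|\sqrt n(\tilde\beta_j-\beta_j^0)-h_mv|<z'\sqrt v\big\}$$
are disjoint. Write $\varphi$ for the standard normal density. By (11) and uniform integrability,
$$\sum_{m=1}^MQ_{h_m}^{\otimes n}(E_m)\le\mathbb E_{P_n^0}\max_m\mathcal L_{h_m}\to\int\max_m\varphi(x-2z'm)\,dx=1+(M-1)\{2\Phi(z')-1\}.\tag{13}$$
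By Lemma B.2, each summand is at least the infimum in (3), minus $o(1)$. Divide by $M$, let $M\to\infty$, and then let $z'\downarrow z$. This proves (3).

For an interval, let $\tilde\beta_j$ be its midpoint and take any $z'>\ell/\sqrt v$. By contiguity, the width bound holds under each $Q_{h_m}^{\otimes n}$, and hence under each $\overline P_{h_m}$. Coverage and Lemma B.2 then give $Q_{h_m}^{\otimes n}(E_m)\ge1-\alpha-o(1)$. Now (13) yields $2\Phi(z')-1\ge1-\alpha$. Let $z'\downarrow\ell/\sqrt v$. $\square$

*Proof of Theorem 4.3(b).* Pass to a subsequence on which $\bar\rho\ge r$ for a constant $r>0$. For a constant $a\in(0,a_0)$, take $H=ar$ and $h=H/C_1$. Suppose the stated uniform convergence holds, and let $E=\{\tilde\beta_j>\beta_j^0\}$. The probability of $E$ tends to $1/2$ under $P_n^0$. By Lemma B.2, it tends to $\Phi(hv/\sqrt{v_{xzu}})$ under $\overline P_h$.

Put $\kappa=e^{-h^2v/2}$. By (11),
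$$Q_h^{\otimes n}(E)\le\kappa\,(P_n^0)^{\otimes n}(E)+\mathbb E_{P_n^0}(\mathcal L_h-\kappa)_+\to\Phi(h\sqrt v).$$
Since $\mathrm{TV}\le\sqrt{\chi^2}/2$, inequality (12) now forces
$$\Phi\big(hv/\sqrt{v_{xzu}}\big)-\Phi(h\sqrt v)\le\tfrac12\big(e^{C_2ah^2}-1\big)^{1/2}.$$
Divide both sides by $h$ and let $a\downarrow0$. The right side tends to zero. The left side tends to $\varphi(0)(v/\sqrt{v_{xzu}}-\sqrt v)>0$. So the inequality fails for a sufficiently small $a$, which does not depend on the estimator. Fixing that $a$ defines $\mu_n$ and gives the contradiction. $\square$

*Proof of Corollary 4.4.* Sufficiency is Theorem 4.2. For necessity, take the reference law of Section 2.2, for which $d=1/2$ and $v_{xzu}=\pi v_{xz}$. Use the constant fits $\hat m=\hat m^*=1/2$, $\hat\omega_0=0$ and $\hat\omega_1=1$. An estimator uniformly equivalent to this oracle would contradict Theorem 4.3(b). $\square$

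All laws in this construction can be realized with $Z=F$ and $U=G$. The bounds therefore also apply to procedures that see the raw covariates.

# C. Proof of Theorem 4.6

*Proof of (a).* A tree set is determined by the shape of the tree, its splits and its leaf labels. So there are at most $(Cpn)^K$ tree sets, with $C$ absolute. Applying (5) and a union bound directly to these sets gives (6) with $\log(pn)$ in place of $\log T$. Since $K\log(pn)=o(\sqrt n)$, condition (7) holds. The inference argument of Section A.4 does not depend on $p$ and applies unchanged. $\square$

*Proof of (b).* Here $\phi=1$. Thus $Q_h=\mathrm{Unif}[0,1]^p\otimes\nu_h$, where $d\nu_h=(1+h\zeta/\sqrt n)\,d\nu$, and its target is $\bar y+hv/\sqrt n$.

For each fixed $h$, we construct a mixture over laws in $\mathcal N_n$ with this target that polynomial-time tests cannot distinguish from $Q_h^{\otimes n}$. This suffices. The proof of Theorem 4.3(a) compares the mixture with $Q_h^{\otimes n}$ only on the events $E_m$ and on width events. For a polynomial-time procedure, these events are decidable in polynomial time.

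Let $t=\mathbb E_{\nu_h}D$. If $t=0$, use $Q_h$ itself. Otherwise $|t|\asymp n^{-1/2}$. Put $\sigma=\operatorname{sgn}t$ and $u=\nu_h(D=\sigma)$, so that $u\to d/2$. Set
$$M=\lceil n^{1-\gamma/2}\rceil,\qquad k=\lceil n^{1/2-\gamma/3}\rceil,\qquad p'=\Big\lfloor\frac{KM}{2k}\Big\rfloor,\qquad m_0=\Big\lceil\frac{2n}{M}\Big\rceil,\qquad x_0=\frac1{2m_0}.$$
Then $k\le M^{1/2-\eta}$ for some $\eta>0$, and $p'\le\min(p,M)$. Given an $M\times M$ binary matrix, generate a sample as follows.

1. Draw $(Y_i,F_i,G_i)\sim\nu_h$ and $S_i\sim\mathrm{Bernoulli}(\pi)$ independently.
2. If $D_i=\sigma$, mark subject $i$ with probability $|t|M/(ku)=o(1)$. Assign each marked subject to a uniformly random row of the matrix.
3. For each row with $1\le m\le m_0$ subjects and each column $l\le p'$, generate the $l$th covariates of those subjects jointly. If the matrix entry is one, draw them uniformly from $[x_0,1]^m$. If it is zero, use the density $2-(1-x_0)^{-m}\mathbf 1_{[x_0,1]^m}$ on $[0,1]^m$.
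4. Draw all remaining covariates independently and uniformly.

The density in Step 3 is nonnegative because $(1-x_0)^m\ge1/2$. It can be sampled in polynomial time by first drawing the number of coordinates below $x_0$. A fair matrix entry yields exactly the uniform law on $[0,1]^m$. Hence an unplanted matrix produces exactly $Q_h^{\otimes n}$.

Now condition on a planted submatrix. Let $w$ be the number of planted columns among the first $p'$, and let $B$ be the box on which these $w$ coordinates are all at least $x_0$. By a Chernoff bound, with probability tending to one no row receives more than $m_0$ subjects. On this event, subjects in planted rows have independent uniform covariates in $B$, and all others have independent uniform covariates in the cube.

Each subject with $D_i=\sigma$ lands in a planted row independently with probability $|t|/u$. The sample is therefore within $o(1)$ in total variation of an independent sample from the law $P_B$ given by
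$$\frac{dP_B}{dQ_h}=1+\frac{|t|}{u}\mathbf 1\{D=\sigma\}\Big(\frac{\mathbf 1_B(X)}{|B|}-1\Big),\qquad|B|=(1-x_0)^w.$$

The count $w$ is hypergeometric with mean asymptotic to $K/2$. So $K/4\le w\le K-1$ with probability tending to one, and we condition the mixture on this event. Since $x_0K\asymp n^{\gamma/2}$, we then have $|B|\le|t|$. Direct calculation gives $\delta=0$ outside $B$, while on $B$,
$$\sigma\delta=\frac{|t|/|B|}{1-|t|+|t|/|B|}\ge\frac12.$$

A tree with $w+1\le K$ leaves isolates $B$. Also $\mathrm{TV}(P_B,P_n^0)=O(n^{-1/2})$, so $P_B\in\mathcal N_n$. Its $(Y,F,G)$ marginal is $\nu_h$, so its target equals that of $Q_h$. A polynomial-time test separating this mixture from $Q_h^{\otimes n}$ with nonvanishing advantage would therefore contradict Assumption 4.5. $\square$
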